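# Matrix Compressed Counting: The von Neumann Entropy of a Row Stream in Near-Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Matrix Compressed Counting (MCC), a one-pass method for approximating the von Neumann entropy $H$ of an $n\times n$ matrix $A=\sum_t v_tv_t^T$. The vectors $v_t$ arrive in arbitrary order and are never deleted. They have integer entries, and $\operatorname{tr}A\le n^{O(1)}$. All guarantees hold with constant probability.

For every fixed $\epsilon>0$, MCC approximates $H$ within a $1\pm\epsilon$ factor using $O_\epsilon(n\log n)$ words, instead of the $n^2$ needed to store $A$. With $O(n\log n)$ words it achieves additive error $\frac12\ln\ln n+O(1)$. In the same space it approximates $\operatorname{tr}A^{1+\Delta}$ within a factor $1\pm O(\Delta\log(1/\Delta))$ as $\Delta\to0^+$.

The exponent of $n$ is optimal as $\epsilon\to0$: for fixed small $\epsilon$, every one-pass classical algorithm needs $n^{1-O(\epsilon)}$ bits. Linear projections, on which Compressed Counting of vectors is based, need $n^{2-O(\epsilon)}$ measurements for the same task on real positive semidefinite matrices.

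## 1 Introduction

The first moment of a non-negative stream can be read from a counter. Li's Compressed Counting (CC) [1] showed that nearby moments inherit some of this simplicity, and its main intended use was estimating Shannon entropy.

A positive semidefinite (PSD) matrix also has a counter for its first moment, namely its trace. But its eigenvalues are not attached to fixed coordinates, and one update can move all of them. This paper determines the polynomial order of the space needed to approximate their entropy.

### 1.1 The Row-Stream Model

The input is a sequence of nonzero rows $v_1,\dots,v_T\in\mathbb Z^n$, fixed in advance and in arbitrary order. Let $A=\sum_t v_tv_t^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its moments and its von Neumann entropy are
$$F_{(\alpha)}=\sum_i\lambda_i^\alpha,\qquad H=H(A)=\sum_i\frac{\lambda_i}{F_{(1)}}\ln\frac{F_{(1)}}{\lambda_i}.$$
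If every row is a standard basis vector, these are the usual frequency moments and Shannon entropy.

We assume a known bound $U$ with $2\le n\le U$ and $F_{(1)}\le U$. A word has $O(\log U)$ bits, and space is measured between updates. Unlike [1], we do not allow deletions.

### 1.2 Previous Work

Shannon entropy can be approximated in polylogarithmic space by sampling [2], by interpolating moments [3], and by skewed stable projections [4, 5].

For matrices, the randomized algorithms in [6, 7] access the input repeatedly. Li and Woodruff [8] proved a streaming lower bound of $\Omega(n^{1-1/t})$ bits for a sufficiently small additive error $c(t)$. This does not address a fixed relative error, which can permit additive error of order $\log n$.

Row streams were studied for Schatten norms in [9, 10], with algorithms for even exponents. Frequent Directions [11] uses $n\ell$ words and determines each eigenvalue to within $F_{(1)}/\ell$. That guarantee does not distinguish entropy $\ln\ell$ from entropy $\ln n$. Yang [12] proved that linear sketches for non-even Schatten norms of general matrices need dimension $n^{2-o(1)}$.

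We know of no earlier one-pass $(1\pm\epsilon)$-approximation of $H$ in space $n^{2-c}$, with $c>0$ independent of $\epsilon$.

The closest algorithmic precedents use ordered products of rows. Kong and Valiant [13] use them to estimate spectra from independent samples. Price and Xun [14] run Oja's rule at many learning rates to find the top eigenvector of an adversarial stream with a large spectral ratio.

### 1.3 MCC Breaks the Quadratic Barrier

| Task | Bound | Theorem |
|---|---|---|
| $H$ within $\frac12\ln\ln n+O(1)$ | $O(n\log U)$ words | 4.1 |
| $F_{(1+\Delta)}$ within $1\pm O(\Delta\log\frac1\Delta)$, for $0<\Delta\le\frac12$ | $O(n\log U)$ words | 4.2 |
| $H$ within a $1\pm\epsilon$ factor | $n\,\epsilon^{-O(1/\epsilon)}+O(n\log U)$ words | 5.1 |
| $H$ within $\epsilon\ln n$, in $p$ passes | at least $n^{1-160\epsilon}/p$ bits | 6.1 |
| $H$ within $\epsilon\ln n$, by a linear sketch of a real PSD matrix | at least $n^{2-13\epsilon}$ measurements | 6.2 |

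In the lower bounds, $\epsilon$ is small and fixed and $n$ is large. Since $H\le\ln n$, they apply to relative error as well.

### 1.4 Damped Reflections

Our basic tool is the following matrix, defined for a scale $\eta>0$:
$$Q_t=I-\frac{2\eta\,v_tv_t^T}{1+\eta|v_t|^2}.$$
It is a contraction, and it tends to a Householder reflection as $\eta\to\infty$. Put
$$P=Q_T\cdots Q_1,\qquad m(\eta)=\frac{\operatorname{tr}(I-P)}{2\eta}.$$
If the updates were small and commuted, $P$ would be close to $e^{-2\eta A}$. Then $m(\eta)$ would be of order $\sum_i\min(\lambda_i,1/\eta)$. In general $P$ depends on the order of the rows, but we will bound $m(\eta)$ from both sides by the spectrum alone.

### 1.5 Reflected Random Vectors

Draw $z$ uniformly from $\{-1,1\}^n$. For every power of two $\eta\in[U^{-7},U^7]$, keep a vector $u_\eta$, initially $z$. When $v_t$ arrives, replace $u_\eta$ by $Q_tu_\eta$. Also keep $z$ and the counter $F_{(1)}$. At the end, compute
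$$\hat m(\eta)=\frac{\langle z,\,z-u_\eta\rangle}{2\eta}.$$
This takes $O(n\log U)$ words, and $O(\log U)$ arithmetic operations per nonzero input entry.

### 1.6 Statistical Estimators for MCC

The *dyadic sum estimators* add the values $\hat m(\eta)$ with suitable weights. They give small relative error whenever the entropy is large. The *deflated estimator* first removes a low-rank part, so that what remains has large entropy.

### 1.7 Paper Organization

Section 2 gives applications, and Section 3 bounds the mean and variance of $\hat m$. Sections 4 and 5 analyze the estimators. Section 6 contains the lower bounds, and Section 7 treats finite precision. Longer proofs are in the appendices.

## 2 Applications of Matrix Compressed Counting

### 2.1 Effective Rank and Diversity

The quantity $e^{H}$ is the effective rank of $A$ [15]. For rows of equal length it is the Vendi score with the cosine kernel [16]. Theorem 4.1 approximates it within a factor $O(\sqrt{\log n})$, with no assumption on the order or conditioning of the data.

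### 2.2 Rényi Entropy

For small $\Delta>0$, Theorem 4.2 gives the Rényi entropy of order $1+\Delta$ of the normalized spectrum, with additive error $\ln(1/\Delta)+O(1)$. A constant-factor estimate of $F_{(1+\Delta)}$ would give only $O(1/\Delta)$. As in [1], entropy estimation needs accuracy that improves as $\alpha\to1$.

### 2.3 A Quantum Space Advantage

For $U=n^{O(1)}$, one pass and $O(\log^3n)$ qubits achieve the error of Theorem 4.1 (Corollary 4.1). Classical algorithms need $n^{1-o(1)}$ bits for this error, even with $n^{o(1)}$ passes. Exponential advantages for other natural streaming problems appear in [17, 18].

## 3 Moments of Reflected Random Vectors

**Lemma 3.1.** *For any real rows and any $\eta>0$, we have $\mathbb E\,\hat m(\eta)=m(\eta)$, and*
$$0\le m(\eta)\le\sum_i\frac{\lambda_i}{1+\eta\lambda_i},\qquad \operatorname{Var}\hat m(\eta)\le2\sum_i\frac{\lambda_i^2}{(1+\eta\lambda_i)^2}.$$

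The next lemma is the reason that arbitrary order can be handled. Write $\theta(\eta)=F_{(1)}-m(\eta)$, so that $0\le\theta(\eta)\le F_{(1)}$.

**Lemma 3.2.** *For any real rows, any $\eta>0$ and any $I\subseteq\{1,\dots,n\}$,*
$$m(\eta)\ \ge\ \sum_{i\in I}\lambda_i-\Big(2\eta\,\theta(\eta)\sum_{i\in I}\lambda_i^2\Big)^{1/2}.$$

*Proof of both lemmas:* See Appendix A. □

## 4 The Dyadic Sum Estimators

### 4.1 Estimating Entropy

For $1\le j\le\lfloor\log_2n\rfloor$, let $\eta_j$ be the power of two with $2^j\le\eta_jF_{(1)}<2^{j+1}$. Define
$$\hat H=\frac{\ln2}{F_{(1)}}\sum_j\hat m(\eta_j).$$

**Theorem 4.1.** *With probability at least $0.9$,*
$$H-\ln(1+H)-16\ \le\ \hat H\ \le\ H+6.$$
*Hence $\hat H+\frac12\ln\ln n$ has error at most $\frac12\ln\ln n+O(1)$. The same holds for real rows with $U^{-5}\le F_{(1)}\le 2U$.*

*Proof:* All the scales $\eta_j$ are among those stored. Rescale the rows and $\eta$ so that $F_{(1)}=1$, which leaves every $Q_t$ unchanged. Put $\lambda_i=0$ for $i>n$.

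For $0<\lambda\le1$ we have $\sum_{j\ge1}(1+2^j\lambda)^{-1}\le\log_2(1/\lambda)+2$. Lemma 3.1 therefore gives $\mathbb E\hat H\le H+2\ln2$.

For the lower bound, draw an index $i$ with probability $\lambda_i$ and let $Y=\lfloor\log_2i\rfloor$. Apply Lemma 3.2 with $I=\{i\ge2^j\}$. Using $\theta\le1$ and splitting $I$ into dyadic blocks, we get
$$m(\eta_j)\ \ge\ \Pr(Y\ge j)-2\cdot2^{j/2}\sum_{l\ge j}2^{l/2}\lambda_{2^l}.$$
Since the eigenvalues decrease, $\sum_{l\ge1}2^l\lambda_{2^l}\le2$. The subtracted terms thus sum over $j$ to at most $4/(1-2^{-1/2})<14$. Hence $\mathbb E\hat H\ge(\mathbb EY-14)\ln2$.

We relate $\mathbb EY$ to $H$ as Alon and Orlitsky do for one-to-one codes [19]. Given $Y$, there are at most $2^Y$ choices of $i$. The geometric law maximizes entropy for a given mean, so $Y$ has entropy at most $1+\ln(1+\mathbb EY)$. Also $\mathbb EY\le H/\ln2$, because $i\le1/\lambda_i$. Together,
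$$(\ln2)\,\mathbb EY\ \ge\ H-1-\ln(1+H/\ln2).$$
It follows that $\mathbb E\hat H\ge H-\ln(1+H)-11.1$.

Finally, Lemma 3.1 gives $\operatorname{Var}\hat m(\eta)\le1/(2\eta)$. The standard deviation of $\hat H$ is at most $\ln2\sum_{j\ge1}2^{-(j+1)/2}<1.2$. By Chebyshev's inequality, $|\hat H-\mathbb E\hat H|\le4$ with probability at least $0.9$. □

### 4.2 Behavior of Moments as $\alpha\to1$

Let $\alpha=1+\Delta$. Run an independent second-moment sketch [20] on the entries of $A$. With probability $0.95$ it supplies a power of two $\eta_0$ within a factor 4 of $F_{(2)}^{-1/2}$. Define
$$\hat F_{(\alpha)}=\sum_{\eta\ge\eta_0}w_\eta\big(F_{(1)}-\hat m(\eta)\big),\qquad w_\eta=(1-2^{-\Delta})\,\eta^{-\Delta}.$$
The sum runs over powers of two, and we put $\hat m(\eta)=0$ for $\eta>U^7$.

**Theorem 4.2.** *There is an absolute constant $c$ such that, for each $0<\Delta\le1/2$, with probability at least $0.9$,*
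$$(1-c\Delta)\,F_{(\alpha)}\ \le\ \hat F_{(\alpha)}\ \le\ (1+c\Delta)\,\Delta^{-\Delta}\,F_{(\alpha)}.$$

*Proof:* See Appendix B. □

The space does not depend on $\Delta$, and the error vanishes as the problem approaches counting. This is the behavior that [1] sought for vectors.

### 4.3 A Quantum Version

Here the algorithm may apply any quantum channel that depends on the current row.

**Corollary 4.1.** *One pass and $O(\log^3U)$ qubits suffice to estimate $H$ within $\frac12\ln\ln n+O(1)$, with probability at least $0.9$.*

*Proof:* Let $P_{>t}=Q_T\cdots Q_{t+1}$. Telescoping gives $I-P=\sum_tP_{>t}(I-Q_t)$, so
$$m(\eta)=\sum_t\frac{v_t^TP_{>t}v_t}{1+\eta|v_t|^2}.$$
Reservoir-sample $t$ with probability proportional to $|v_t|^2$. On sampling, prepare the state $|+\rangle\otimes v_t/|v_t|$. At each later time $t'$, perform a measurement whose successful outcome has Kraus operator $I\oplus Q_{t'}$.

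If any measurement since the last preparation failed, report 0. Otherwise measure the first qubit in the Hadamard basis and report $\pm(1+\eta|v_t|^2)^{-1}$ accordingly.

The report lies in $[-1,1]$ and has mean $m(\eta)/F_{(1)}$. With $O(\log n)$ independent copies per scale, $\hat H$ has the same mean as in Theorem 4.1 and variance at most 1. □

## 5 The Deflated Estimator

Fix $\ell=k^2\le n$ with $k\ge3$, and run Frequent Directions [11]. It keeps a PSD matrix $B$ of rank less than $\ell$, initially zero. On receiving $v_t$, it forms $B+v_tv_t^T$ and subtracts $\delta_t\Pi_t$. Here $\delta_t$ is the $\ell$th eigenvalue of that matrix, and $\Pi_t$ projects onto its top $\ell$ eigenvectors.

We make use of the discarded part. Write $\delta_t\Pi_t$ as a sum of $\ell$ rank-one matrices and feed the corresponding rows to the procedure of Section 1.5. With $C=\sum_t\delta_t\Pi_t$,
$$A=B+C,\qquad\|C\|\le\sum_t\delta_t=\frac{\operatorname{tr}C}{\ell}.\tag{5.1}$$

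At the end, divide all three matrices by $\operatorname{tr}A$ and put $\tau=\operatorname{tr}C$. Let $\sigma(x)=x\ln(1/x)$ and $\mathcal S(X)=\operatorname{tr}\sigma(X)$. Then $H=\mathcal S(A)$ and $\mathcal S(C)=\sigma(\tau)+\tau H(C)$.

**Lemma 5.1.** *Suppose that PSD matrices $A,B,C$ satisfy $A=B+C$, $\operatorname{tr}A=1$ and $\|C\|\le\operatorname{tr}C/\ell$. Then*
$$\Big(1-\frac4{\ln\ell}\Big)\big(\mathcal S(B)+\mathcal S(C)\big)\ \le\ \mathcal S(A)\ \le\ \mathcal S(B)+\mathcal S(C).$$

*Proof:* See Appendix C. □

The deflated estimator is
$$\hat H_{\rm def}=\mathcal S(B)+\sigma(\tau)+\tau\hat H(C),$$
where the last term is omitted if $\tau<U^{-5}$.

**Theorem 5.1.** *For $0<\epsilon\le1/2$, one pass and $n\,\epsilon^{-O(1/\epsilon)}+O(n\log U)$ words suffice to approximate $H$ within a $1\pm\epsilon$ factor, with probability at least $0.9$.*

*Proof:* Choose a square $\ell=\epsilon^{-O(1/\epsilon)}$ with
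$$\frac{\ln(1+\ln\ell)+16}{\ln\ell}\le\frac\epsilon4.$$
If $\ell>n$, store $A$ exactly. Otherwise let $\Sigma=\mathcal S(B)+\mathcal S(C)$. Lemma 5.1 gives $(1-\epsilon/16)\Sigma\le H\le\Sigma$.

Suppose $\tau\ge U^{-5}$. By (5.1), $H(C)\ge\ln\ell$. The function $(\ln(1+x)+16)/x$ decreases, so Theorem 4.1 gives $|\hat H(C)-H(C)|\le\epsilon H(C)/4$. Thus $|\hat H_{\rm def}-\Sigma|\le\epsilon\Sigma/4$.

Suppose $0<\tau<U^{-5}$. The original integer matrix then has rank at least two, so
$$H\ \ge\ 1-F_{(2)}/F_{(1)}^2\ \ge\ U^{-2}.\tag{5.2}$$
The omitted term is at most $U^{-5}\ln n$. This is at most $\epsilon\Sigma/4$, because $\epsilon\ge64/\ln n$.

If $\tau=0$, the estimator is exact. In every case the relative error is at most $\epsilon/2$. □

## 6 Lower Bounds

**Theorem 6.1.** *Fix $0<\epsilon<1/160$, let $n$ be sufficiently large, and let $U=n^4$. Suppose a classical algorithm with $p$ passes and $S$ bits estimates $H$ within $\epsilon\ln n$, with probability at least $2/3$, on every row stream. Then $pS\ge n^{1-160\epsilon}$, even if its random bits are stored for free.*

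**Theorem 6.2.** *Fix $0<\epsilon<1/13$ and let $n$ be sufficiently large. Suppose a randomized linear sketch estimates $H(A)$ within $\epsilon\ln n$, with probability at least $2/3$, for every nonzero real PSD matrix $A$. Then it has at least $n^{2-13\epsilon}$ measurements.*

*Proofs:* See Appendices E and F. □

Both proofs use moment matching, as in lower bounds for support size [21] and Schatten norms [12]. Here the first moment need not match, which allows an entropy gap of order $\log n$.

**Lemma 6.1.** *For every integer $h\ge2$ and every $0<\beta<1$, there are finitely supported laws $\nu_0,\nu_1$ on $(0,1]$ whose moments of orders $2,\dots,h$ agree and whose means satisfy $\mu_0\le\beta\mu_1$.*

*Proof:* Let $\mathcal Q=\{0,2,3,\dots,h\}$ and $b>1$. Expand $\prod_{q\in\mathcal Q}(1-b^qx)=\sum_ic_ix^i$, and let the signed measure $\nu$ put mass $c_i$ at $b^{-i}$. Its moments of orders $q\in\mathcal Q$ vanish. The $c_i$ alternate in sign, so
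$$\frac{|\int x\,d\nu|}{\int x\,d|\nu|}=\prod_{q\in\mathcal Q}\frac{|1-b^{q-1}|}{1+b^{q-1}}\longrightarrow1\qquad(b\to\infty).$$
The positive and negative parts of $\nu$ have equal mass. For large $b$, normalize them and label them in order of their means. □

The instance for Theorem 6.1 is an ordinary frequency stream whose items are represented by noisy random vectors. Each block of rows is mixed by a random rotation. This preserves $A$ but prevents an algorithm from picking out an item and counting it.

The next lemma makes this precise. Let $Z$ be a standard Gaussian $d\times n$ matrix, let $w$ be a uniform unit vector in $\mathbb R^d$, and let $\xi\sim N(0,I_n)$, all independent. Set
$$g=(Z^Tw+\xi)/\sqrt2.\tag{6.1}$$

**Lemma 6.2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $d,r\ge2$, $s\ge\ln d$ and $r^3s\le c_0d$. If $0\le f\le e^s$ and $\mathbb Ef(Z)=1$, then $F(g)=\mathbb E[f(Z)\mid g]$ satisfies*
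$$\|F-1\|_{L^r}\le c_1\sqrt{r^3s/d}.$$

*Proof:* See Appendix D. □

This is a Gaussian relative of the subspace sampling theorem of Klartag and Regev [22]. Its proof adapts the Lipschitz argument for random projections in [23] to sets of very small measure.

## 7 Finite Precision

After each update, round the stored numbers to multiples of $U^{-c}$, for a large constant $c$. Each $Q_t$ is a contraction, so the errors in $u_\eta$ only add. They total $U^{-c+O(1)}$, which the constants in Theorems 4.1 and 4.2 absorb. The same is true of errors in the counter for $\operatorname{tr}C$.

Store $B$ as $XX^T$, where $X$ has fewer than $\ell$ columns, and round $X$. The analysis of Section 5 then applies to the PSD matrix $B+C$, which is within $U^{-c+O(1)}$ of $A$ in trace norm. By Fannes' inequality [24], their entropies differ by $U^{-c+O(1)}$.

By (5.2), this difference is negligible when $H>0$. To handle $H=0$, replace any output below $U^{-2}/4$ by zero.

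## 8 Conclusion

At a small fixed relative error, the entropy of a row stream has near-linear space complexity, while linear sketches need nearly quadratic size. The principle behind Compressed Counting survives for matrices, provided that projections are replaced by an order-dependent update.

We have not determined whether near-linear space permits constant additive error, or whether the dependence on $1/\epsilon$ in Theorem 5.1 can be polynomial. Theorem 4.2 does not cover $\alpha<1$.

## A Proofs of Lemmas 3.1 and 3.2

Let $V$ have columns $v_1,\dots,v_T$. The Gram matrix $G=V^TV$ has the same nonzero eigenvalues as $A=VV^T$. Let $L$ be lower triangular, with $L_{tt}=G_{tt}$ and $L_{ts}=2G_{ts}$ for $s<t$. Then $L+L^T=2G$. Put
$$R=(I+\eta L)^{-1},\qquad K=I-R.$$

**Closed form.** Write the iteration as $u_t=u_{t-1}-2\eta x_tv_t$, with $u_0=z$. By definition,
$$(1+\eta G_{tt})x_t=\langle v_t,u_{t-1}\rangle=\langle v_t,z\rangle-2\eta\sum_{s<t}G_{ts}x_s.$$
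Thus $x=RV^Tz$ and $P=I-2\eta VRV^T$. This is a damped form of the familiar formula for a product of Householder matrices [25]. It gives
$$\hat m=z^TVRV^Tz,\qquad \mathbb E\hat m=m=\operatorname{tr}(GR),\qquad\theta=\operatorname{tr}(GK).$$

**Lemma 3.1.** For any $y$, put $x=Ry$. Then $y^TRy=y^Tx=x^T(I+\eta G)x\ge0$. By Cauchy–Schwarz,
$$(y^Tx)^2\le y^T(I+\eta G)^{-1}y\cdot x^T(I+\eta G)x.$$
Therefore
$$0\le y^TRy\le y^T(I+\eta G)^{-1}y.\tag{A.1}$$
So the symmetric part $M$ of $VRV^T$ satisfies $0\preceq M\preceq A(I+\eta A)^{-1}$. Taking traces bounds $m$. The variance bound follows from $\operatorname{Var}(z^TMz)\le2\|M\|_F^2$ [26].

**Lemma 3.2.** We have $(I+\eta L)K=\eta L$. Hence
$$\|K\|_F^2\le\operatorname{tr}K^T(I+\eta G)K=\operatorname{tr}K^T(I+\eta L)K=\eta\operatorname{tr}(KL^T)=2\eta\theta-\eta\operatorname{tr}(KL).$$
Both $K$ and $L$ are lower triangular with non-negative diagonals, so $\operatorname{tr}(KL)\ge0$. This use of triangularity is borrowed from the theory of Volterra operators [27]. We obtain $\|K\|_F^2\le2\eta\theta$.

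Split $G=G_1+G_2$ spectrally, with $G_2$ carrying the eigenvalues indexed by $I$. By (A.1), $\operatorname{tr}(G_1R)\ge0$. Therefore
$$m\ge\operatorname{tr}(G_2R)=\operatorname{tr}G_2-\operatorname{tr}(G_2K)\ge\operatorname{tr}G_2-\|G_2\|_F\sqrt{2\eta\theta}.\qquad\square$$

## B Proof of Theorem 4.2

Apply Lemma 3.2 with $I=\{i:\eta\lambda_i\le2\Delta\}$, and use $\sqrt{2\eta\theta b}\le\Delta\theta+\eta b/(2\Delta)$. Together with Lemma 3.1, this gives
$$\sum_i\lambda_i\frac{\eta\lambda_i}{1+\eta\lambda_i}\ \le\ \theta(\eta)\ \le\ \frac1{1-\Delta}\sum_i\lambda_i\min\Big(1,\frac{\eta\lambda_i}{2\Delta}\Big).\tag{B.1}$$

Let $\phi(x)$ be either $x/(1+x)$ or $\min(1,x)$. We claim that for $\lambda>0$, summing over all powers of two,
$$\sum_\eta w_\eta\,\phi(\eta\lambda)=(1+O(\Delta))\,\lambda^\Delta.$$
With $\mathbf 1[x\ge1]$ in place of $\phi$, the sum telescopes to a number in $[2^{-\Delta}\lambda^\Delta,\lambda^\Delta]$. The two functions differ by at most $\min(x,1/x)$, and $w_\eta\le\Delta\lambda^\Delta(\eta\lambda)^{-\Delta}$. The resulting geometric series sum to $O(\Delta)\lambda^\Delta$, which proves the claim.

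By (B.1), $\sum_\eta w_\eta\theta(\eta)$ satisfies the bounds in the theorem. Condition on $\eta_0$ being accurate, and recall that $F_{(\alpha)}\ge F_{(2)}^{\alpha/2}\ge1$. The estimator differs from this sum in three ways.

- **Small scales.** Lemma 3.2 with $I=\{1,\dots,n\}$ gives $\theta\le2\eta F_{(2)}$. The terms with $\eta<\eta_0$ therefore total $O(\Delta)\eta_0^{1-\Delta}F_{(2)}=O(\Delta)F_{(\alpha)}$.
- **Large scales.** Since $m(\eta)\le n/\eta$, replacing $m$ by zero above $U^7$ costs $O(\Delta)F_{(\alpha)}$.
- **Sampling error.** Lemma 3.1 gives $\operatorname{Var}\hat m(\eta)\le2F_{(\alpha)}\eta^{\alpha-2}$. The estimator thus has standard deviation $O(\Delta)F_{(\alpha)}^{1/2}\eta_0^{-\alpha/2}=O(\Delta)F_{(\alpha)}$.

Chebyshev's inequality finishes the proof. □

## C Proof of Lemma 5.1

The upper bound is the standard bound on the entropy of a mixture [24, Theorem 11.10].

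Let $b_i$ and $c_i$ be the eigenvalues of $B$ and $C$ in decreasing order. By Ky Fan's inequality, $(b_i+c_i)$ majorizes the spectrum of $A$. Since $\sigma$ is concave,
$$\mathcal S(B)+\mathcal S(C)-\mathcal S(A)\le\sum_id_i,\qquad d_i=b_i\ln\frac{b_i+c_i}{b_i}+c_i\ln\frac{b_i+c_i}{c_i}.$$

For $i\le k$, use $d_i\le c_i+\sigma(c_i)$. This bound increases with $c_i$ on $[0,1]$, and $c_i\le\tau/\ell$. Also $\mathcal S(C)\ge\tau\ln(\ell/\tau)\ge\tau$. Hence
$$\sum_{i\le k}d_i\le\frac\tau k\Big(1+\ln\frac\ell\tau\Big)\le\frac2k\,\mathcal S(C).$$

For $i>k$, both $b_i$ and $c_i$ are at most $1/k$. Hence
$$d_i\le(b_i+c_i)\ln2\le\frac{\ln2}{\ln k}\big(\sigma(b_i)+\sigma(c_i)\big).$$
The lemma follows because $2/k+\ln2/\ln k\le4/\ln\ell$. □

## D Proof of Lemma 6.2

Let $\mathcal B\subseteq\mathbb R^n$ have Gaussian measure $e^{-q}$, where $0\le q\le2rs$. Put $\psi(Z)=\Pr(g\in\mathcal B\mid Z)$. Then $\mathbb E\psi=e^{-q}$, and the average of $F$ over $\mathcal B$ is $\mathbb E[f\psi]/\mathbb E\psi$.

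**Step 1: a Lipschitz function.** Differentiating the Gaussian density shows that, for any matrix $M$,
$$\langle M,\nabla\psi(Z)\rangle=\mathbb E\big[w^TM\xi\cdot\mathbf 1[g\in\mathcal B]\ \big|\ Z\big].$$
Suppose $\|M\|_F=1$ and $p\ge2$. Gaussian moments, followed by Minkowski's inequality in the singular basis of $M$, give
$$\|w^TM\xi\|_p\le\sqrt p\,\big\||M^Tw|\big\|_p\le\sqrt p\,\|w_1\|_p\le p/\sqrt d.$$
Apply Hölder's inequality with $p=p(Z):=2+\ln(1/\psi(Z))$. It yields
$$\|\nabla\psi\|_F\le p\,\psi^{1-1/p}/\sqrt d\le e\,p\,\psi/\sqrt d.$$
Thus $\ln p(Z)$ is $(e/\sqrt d)$-Lipschitz.

**Step 2: averages over sets.** Let $p_0$ be a median of $p(Z)$. Put $\psi_0=e^{2-p_0}$ and $x=8\sqrt{rs/d}$. For small $c_0$ we have $x\le1/4$.

Gaussian concentration [28] says that a $\Lambda$-Lipschitz function differs from its median by more than $x$ with probability at most $2e^{-x^2/2\Lambda^2}$. So outside a set of probability $e^{-3rs}$,
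$$|\ln(\psi/\psi_0)|=|p-p_0|\le2xp_0.$$
The exceptional set has mass at most $e^{s-3rs}\le e^{-q}/d$, with or without the density $f$. Both $\mathbb E\psi$ and $\mathbb E[f\psi]$ therefore lie in
$$\big[(1-1/d)\,\psi_0e^{-2xp_0},\ \ \psi_0e^{2xp_0}+e^{-q}/d\big].$$
Applied to $\mathbb E\psi$, this gives $(1-1/d)e^{-q}\le\psi_0e^{2xp_0}$. Hence $p_0\le2(q+3)$, and the endpoints have ratio at most $(1-1/d)^{-2}e^{4xp_0}$. With $\kappa=25x$, we conclude that
$$\big|\ln\mathbb E[F\mid g\in\mathcal B]\big|\le\kappa(q+1).\tag{D.1}$$

**Step 3: integration.** Apply (D.1) to the sets $\{\ln F>y\}$ and $\{\ln F<-y\}$. Each has measure at most $\max(e^{1-y/\kappa},e^{-2rs})$.

Let $y_0=\kappa(2rs+1)$ and $Y=\min(|\ln F|,y_0)$. Then $\Pr(Y>y)\le2e^{1-y/\kappa}$ for all $y>0$. For small $c_0$ we have $\kappa r\le1/4$, so
$$\|Ye^Y\|_r\le\|Y\|_{2r}\,\|e^Y\|_{2r}=O(\kappa r).$$
Where $|\ln F|\le y_0$, we have $|F-1|\le Ye^Y$. The remaining set has measure at most $2e^{-2rs}$, and $|F-1|\le e^s$ there. It contributes at most $2e^{-s}\le2/d$ to the norm. □

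## E Proof of Theorem 6.1

Put $a=20\epsilon$, and suppose that $pS<n^{1-8a}$. Take $\nu_0,\nu_1$ from Lemma 6.1 with $h=\lceil2/a\rceil$ and $\beta=\epsilon$. Set
$$r=\lfloor n^a\rfloor,\qquad d=\lfloor n/(8r)\rfloor,\qquad J=\lfloor d/(2\mu_1)\rfloor=O(n^{1-a}).$$
Implicit constants may depend on $\epsilon$.

**The instance.** In case $b\in\{0,1\}$, each item $j\le J$ independently receives a vector $g_j\sim N(0,I_n)$ and a popularity $\pi_j\sim\nu_b$. The stream has $r$ blocks of $2d$ rows each.

Each block independently selects each item $j$ with probability $\pi_j$. A selected item contributes the row $(g_j+\xi)/\sqrt2$, with a new $\xi\sim N(0,I_n)$. The other rows of the block are *fresh*, meaning independent $N(0,I_n)$ vectors. A block that selects more than $d$ items is made entirely fresh.

Finally, multiply each block on the left by an independent Haar orthogonal matrix. This does not change $A$.

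The algorithm receives the rows multiplied by $n$ and rounded to integers. With probability $1-o(1)$, the trace is at most $n^4$ and rounding changes $A/\operatorname{tr}A$ by $O(1/n)$ in trace norm. The entropy then changes by $o(1)$.

**The entropy gap.** We use two facts about a PSD matrix $\rho$ of trace 1. They follow from grouping eigenvalues and from concavity, respectively.

1. If its top $J$ eigenvalues sum to at least $\kappa$, then $H(\rho)\le\ln n-\kappa\ln(n/J)+\ln2$.
2. If $\rho\succeq\kappa\rho'$, where $\rho'$ is PSD of trace 1, then $H(\rho)\ge\kappa H(\rho')$.

The following statements hold with probability $1-o(1)$. There are $(1/4-o(1))n$ rows. Before rotation, each has squared length $(1+o(1))n$. A fraction $\mu_b/(4\mu_1)+o(1)$ of them come from items.

In case 1, the projection of each item row onto $\operatorname{span}(g_1,\dots,g_J)$ has squared length at least $(1/2-o(1))n$. Fact 1 applies with $\kappa=1/8-o(1)$, so
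$$H\le(1-5\epsilon/2+o(1))\ln n.$$
In case 0, the sum of $vv^T$ over the fresh rows has norm $O(n)$ and trace $\Omega(n^2)$. Its entropy is therefore $\ln n-O(1)$. By Fact 2,
$$H\ge(1-\epsilon/4-o(1))\ln n.$$
The gap exceeds $2\epsilon\ln n$, so the algorithm distinguishes the two cases with advantage $1/3-o(1)$.

**Changing one item.** Fix the algorithm's random bits. Its *transcript* $\omega$ lists its states at the ends of all blocks in all passes. There are at most $2^{s/2}$ transcripts, where $s=2\lceil rn^{1-8a}\rceil$.

We pass from case 0 to case 1 by changing the law of one popularity $\pi_j$ at a time. Condition on all variables belonging to the other items. Except with probability $re^{-\Omega(d)}$, every block selects fewer than $d$ of them.

We can then set aside $d$ rows in each block. All of them are fresh, except for the row of item $j$ if it is selected. By Haar invariance we may first mix these $d$ rows by an independent Haar matrix. Call the result $Z_i$ for block $i$. Each block is a function of its $Z_i$ and of independent private randomness.

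If block $i$ does not select $j$, then $Z_i$ is standard Gaussian and independent of $g_j$. If it does, then $(Z_i,g_j)$ has the law (6.1). Indeed, the item row $y$ equals $Z_i^Tw$ for an independent uniform $w$, and $g_j=(y+\xi')/\sqrt2$ with an independent Gaussian $\xi'$.

Given $Z_1,\dots,Z_r$, the probability of $\omega$ is a product $\prod_ie_i(Z_i)$. Here $e_i\in[0,1]$ is the probability that block $i$ produces all the transitions prescribed by $\omega$. Let $\bar e_i$ be its Gaussian mean. Then $P_0(\omega)=\prod_i\bar e_i$ is a probability distribution on transcripts.

Each $Z_i$ is marginally standard Gaussian, so $\omega$ always has probability at most $\min_i\bar e_i$. The transcripts with some $\bar e_i<e^{-s}$ thus have total probability at most $e^{-s/2}$.

For any other transcript, put $D_i(g)=\mathbb E[e_i(Z)/\bar e_i\mid g]-1$. Given $\pi_j=\pi$, its probability is
$$P_0(\omega)\ \mathbb E_g\prod_{i=1}^r\big(1+\pi D_i(g)\big).\tag{E.1}$$
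The expectation is a polynomial in $\pi$. Its linear coefficient vanishes because $\mathbb ED_i=0$. By Hölder's inequality, its coefficient of degree $l$ has absolute value at most $\gamma^l$, where $\gamma=r\max_i\|D_i\|_r$. By Lemma 6.2,
$$\gamma\le c_1\sqrt{r^5s/d}=O(n^{-a/2}).$$

The moments of orders $2,\dots,h$ agree. So the averages of (E.1) under $\nu_0$ and $\nu_1$ differ by at most
$$P_0(\omega)\sum_{l>h}\gamma^l=P_0(\omega)\cdot O(n^{-1-a/2}).$$
Summing over transcripts and over the $J\le n$ changes, the two cases give transcripts at total variation distance $o(1)$. This bound is uniform in the random bits, and it contradicts the advantage found above. □

## F Proof of Theorem 6.2

We combine moment matching and Gaussian smoothing, as in [12], with a second-moment calculation of the kind used in [29].

**The instance.** Take $\nu_0,\nu_1$ from Lemma 6.1 with $h=\lceil6/\epsilon\rceil$ and $\beta=\epsilon/2$. Put
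$$J=\lfloor n^{1-3\epsilon}\rfloor,\qquad\tau=n^{3\epsilon-1/2}\ln n,\qquad\Lambda=\tau J\mu_1=\Theta(\sqrt n\ln n).$$
Let $W$ be a standard Gaussian in the space of symmetric matrices with the Frobenius inner product. In case $b$, draw independent $\pi_j\sim\nu_b$ and $g_j\sim N(0,I_n)$, and set
$$A=(\Lambda+3\sqrt n)I+W+\tau\sum_{j\le J}\pi_j(g_jg_j^T-I).$$
With probability $1-o(1)$,
$$\|W\|\le2\sqrt n,\qquad\tau\sum_j\pi_j=\tau J\mu_b+o(\sqrt n),\qquad\operatorname{tr}A=(1+o(1))n\Lambda.$$

In case 1, $A$ is the sum of a PSD matrix of rank at most $J$ and a PSD matrix of norm at most $6\sqrt n$. Fact 1 of Appendix E gives $H\le(1-3\epsilon+o(1))\ln n$.

In case 0, $A\succeq(1-\epsilon/2)\Lambda I$. Fact 2 gives $H\ge(1-\epsilon/2-o(1))\ln n$. A correct sketch therefore distinguishes the cases with advantage $1/3-o(1)$.

**Indistinguishability.** Fix $k\le n^{2-13\epsilon}$ measurement matrices $M_i$. We may take them symmetric and orthonormal. For $g\sim N(0,I_n)$, define $y\in\mathbb R^k$ by $y_i=g^TM_ig-\operatorname{tr}M_i$.

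The sketch of $W$ is $\xi\sim N(0,I_k)$. We again change one $\pi_j$ at a time. It suffices to show that the laws of $\xi+\tau\pi y$, for $\pi\sim\nu_0$ and $\pi\sim\nu_1$, are at distance $o(1/n)$.

For fixed $u$, the variable $\langle u,y\rangle$ is a centered quadratic in Gaussians with variance $2|u|^2$. Hypercontractivity [30] gives
$$\|\langle u,y\rangle\|_q\le\sqrt2\,q\,|u|\qquad(q\ge2).\tag{F.1}$$
By Minkowski's inequality, $\||y|\|_q\le q\sqrt{2k}$. Put $\varrho=\sqrt k\ln^3n$. Taking $q=\ln^2n$ shows that $\Pr(|y|>\varrho)=n^{-\omega(1)}$.

Let $p_0,p_1$ be the sub-probability densities obtained by restricting to $|y|\le\varrho$, and let $\varphi$ be the density of $\xi$. Let $\delta_q\in[-1,1]$ be the difference of the $q$th moments of $\nu_0$ and $\nu_1$. With $y'$ an independent copy of $y$,
$$\|p_0-p_1\|_1^2\le\int\frac{(p_0-p_1)^2}{\varphi}=\sum_{q\ge0}\frac{\tau^{2q}\delta_q^2}{q!}\,\mathbb E\big[\langle y,y'\rangle^q;\ |y|,|y'|\le\varrho\big].$$

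The terms $q=0,2,\dots,h$ vanish. Since $\mathbb Ey=0$, the term $q=1$ is at most $2k\tau^2\Pr(|y|>\varrho)=n^{-\omega(1)}$. By (F.1), each term with $q>h$ is at most $(\sqrt2\,e\,\tau^2\varrho)^q$.

Finally, $\tau^2\varrho\le n^{-\epsilon/2}\ln^5n$. The sum is thus $O(n^{-3})$, and the distance is $O(n^{-3/2})$. □
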